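# How Smooth Must a Signal Be for HOUND to Converge as Its Order Grows?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The only setting of the HOUND differentiator is its order. We determine when raising the order makes its estimates converge to the true derivatives. The estimate of the $m$-th derivative converges at almost every time, for every signal in the Sobolev space $H^s$, if and only if $s\ge 2m+\frac14$. If smoothness is measured by the decay of Legendre coefficients, the threshold is $2m+\frac13$. Below either threshold, a generic signal has unbounded estimates at every time. At and above it, we find the exact largest Hausdorff dimension of the set of exceptional times. For Weierstrass signals the threshold is $2m+\frac16$. In particular, the first-derivative estimate of an explicit $C^2$ signal diverges at every time. The proofs treat the order as the time variable of a dispersive evolution.

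## 1 Introduction

A causal differentiator must estimate derivatives at the very end of the available record. Katrichek's HOUND [1] does this with fixed gains, so that only the order has to be chosen. That paper fixes the order, lets time grow, and concludes that an unnecessarily high order costs only computation. This suggests a question about the opposite limit: for which signals does raising the order lead to the right answer?

HOUND is the continuous expanding-memory least-squares filter [2] and, in another basis, the HiPPO-LegS system [3, 4]. Its output is a Legendre partial sum on $[0,t]$ evaluated at the endpoint $t$. Such sums are known to converge for Hölder exponents above $\frac12$ [5], and for Sobolev exponents above $\frac12$, or more precisely in $B^{1/2}_{2,1}$ [6, 7]. At a prescribed time the exponent $\frac12$ cannot be lowered. Finer pointwise results concern functions with particular singularities [8]. We know of no earlier convergence result that exploits the motion of the endpoint.

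We show that this motion lowers the exponent from $\frac12$ to exactly $\frac14$, and we find the threshold for every derivative. The methods are adapted from the work of Carleson [9], Dahlberg and Kenig [10], and Barceló, Bennett, Carbery and Rogers [11] on the Schrödinger equation. Here the dispersion degenerates when the order greatly exceeds the frequency. That regime produces the second exponent, $\frac13$.

## 2 Formulation of results

Let $f\in L^2(0,1)$ be the signal. Let $z_{m,n}(t)$ be the estimate of $f^{(m)}(t)$ given by the differentiator with $n$ equations:

$$
z_{j-1,n}'=z_{j,n}+\frac{G_{j,n}}{t^j}(f-z_{0,n}),\qquad
G_{j,n}=\frac{n\,(n+j-1)!}{j!\,(n-j)!}=\frac1{j!}\prod_{i=0}^{j-1}(n^2-i^2).\tag{1}
$$

Here $j=1,\dots,n$. We set $z_{m,n}=0$ for $m\ge n$ and $G_{j,n}=0$ for $j>n$.

Homogeneous solutions have $z_{0,n}=\sum_{d=1}^nC_dt^{-d}$ [1], so at most one solution has $z_{0,n}\in L^2(0,1)$. The Appendix verifies that this solution is

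$$
z_{m,n}(t)=\frac1{t^m}\sum_{k<n}\gamma_{m,k}u_k(t),\qquad
u_k(t)=(2k+1)\int_0^1f(tx)P_k(2x-1)\,dx,\tag{2}
$$

where $P_k$ is the Legendre polynomial and $\gamma_{m,k}=\frac{(k+m)!}{m!(k-m)!}$, taken as zero for $k<m$. For $n=1,2$ this reads

$$
z_{0,1}=\int_0^1f(tx)\,dx,\quad z_{0,2}=\int_0^1(6x-2)f(tx)\,dx,\quad z_{1,2}=\frac1t\int_0^1(12x-6)f(tx)\,dx.
$$

Starting instead at $t_0>0$ from $(f(t_0),0,\dots,0)$, as suggested in [1], amounts to replacing $f$ by the constant $f(t_0)$ on $(0,t_0)$.

Fix an integer $m\ge0$ and let $s\ge0$. Let $\mathcal D_m(f)$ be the set of times $t\in(0,1]$ at which $z_{m,n}(t)$ has no finite limit as $n\to\infty$. Signals in the theorems are real.

**Theorem 1.**

(a) *If $s\ge2m+\frac14$ and $f\in H^s(0,1)$, then $z_{m,n}(t)\to f^{(m)}(t)$ for almost every $t$.*

(b) *If $s<2m+\frac14$, then all $f$ in a dense $G_\delta$ subset of $H^s(0,1)$ satisfy $\sup_n|z_{m,n}(t)|=\infty$ at every $t\in(0,1]$.*

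(c) *If $s=2m+\theta$ with $\frac14\le\theta<\frac12$, then*

$$\max_{f\in H^s(0,1)}\dim_H\mathcal D_m(f)=1-2\theta.$$

For a method based on polynomial regression, it is also natural to measure smoothness by how well polynomials fit the whole record. Write $f=\sum c_k\sqrt{2k+1}\,P_k(2t-1)$, and define the space $\mathcal L^s$ by

$$\|f\|_{\mathcal L^s}^2=\sum_{k\ge0}(k+1)^{2s}|c_k|^2<\infty.$$

**Theorem 2.** *All three parts of Theorem 1 hold with $H^s(0,1)$ replaced by $\mathcal L^s$ and $\frac14$ replaced by $\frac13$.*

Thus the largest dimension of the exceptional set jumps at the threshold. It falls from $1$ to $\frac12$ in Theorem 1, and from $1$ to $\frac13$ in Theorem 2.

Sums of harmonics give explicit examples.

**Theorem 3.** *Let $b>1$, $\alpha>0$ and $f(t)=\sum_{r\ge0}b^{-\alpha r}\cos(b^rt)$. If $\alpha>2m+\frac16$, then $z_{m,n}(t)\to f^{(m)}(t)$ at every $t>0$. If $\alpha\le2m+\frac16$, then $z_{m,n}(t)$ diverges at every $t>0$.*

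## 3 Demonstration of results

For the first three estimates, the convergence conditions are as follows.

| Estimate | $H^s$ (almost every $t$) | $\mathcal L^s$ (almost every $t$) | Weierstrass (every $t$) |
|---|---|---|---|
| $f$ | $s\ge1/4$ | $s\ge1/3$ | $\alpha>1/6$ |
| $f'$ | $s\ge9/4$ | $s\ge7/3$ | $\alpha>13/6$ |
| $f''$ | $s\ge17/4$ | $s\ge13/3$ | $\alpha>25/6$ |

For example, $f(t)=\sum_r2^{-13r/6}\cos(2^rt)$ is twice continuously differentiable and contains no noise. There is nevertheless no time at which the estimates of $f'$ converge.

The mechanism behind Theorems 1 and 2 can be described informally. A burst at time $\tau$, with frequency $R$ in the variable $\log t$, reappears in the error at time

$$t\approx\tau\,(1+n^2/R^2).$$

As $n$ increases, this echo sweeps through all later times. For $n$ comparable to $R$, a burst of duration $R^{-1/2}$ keeps its shape. Its $H^s$ norm is about $R^{s-1/4}$ and its echo in the $m$-th estimate has size $R^{2m}$, which gives the exponent $2m+\frac14$. The exponent $2m+\frac13$ comes from bursts near the start of the record, with $\tau\approx1/R$ and $n\approx R^{3/2}$. Both constructions are carried out in A.5.

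## 4 Conclusion

Raising the order recovers $f^{(m)}$ almost everywhere for all signals in a Sobolev class exactly when the class has at least $2m+\frac14$ derivatives. Each further derivative to be estimated therefore costs two derivatives of the signal.

One natural threshold is not determined here. Since $C^{2m,\beta}\subset H^{2m+1/4}$ for $\beta>\frac14$, Theorems 1 and 3 place the critical Hölder exponent $\beta$ in $[\frac16,\frac14]$. Our results concern the continuous system without noise. Its discretization requires a separate analysis.

## Appendix

We allow complex signals and write

$$E_{m,n}=f^{(m)}-z_{m,n},\qquad Zf(t)=\sup_{n\ge0}|z_{m,n}(t)|.$$

Constants in $\lesssim$ and $O(\cdot)$ may depend on $m$, the exponents and fixed intervals. They never depend on orders or frequencies.

### A.1 The solution and its symbol

Let $p_t(\tau)=\sum_{k<n}u_k(t)P_k(2\tau/t-1)$ be the least-squares polynomial of $f$ on $[0,t]$. Formula (2) says that $z_{m,n}(t)=p_t^{(m)}(t)$. Differentiating the relations $\int_0^t(f-p_t)q=0$, $\deg q<n$, gives, for almost every $t$,

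$$\partial_tp_t(\tau)=\frac{E_{0,n}(t)}t\sum_{k<n}(2k+1)P_k(2\tau/t-1).$$

Since $(2k+1)\gamma_{j-1,k}=G_{j,k+1}-G_{j,k}$, the chain rule yields (1).

By orthogonality, the derivative of $\int_0^t|f-p_t|^2$ is $|E_{0,n}(t)|^2$. Hence

$$\int_0^1|E_{0,n}|^2\,dt=\sum_{k\ge n}|c_k|^2.\tag{3}$$

This is the continuous form of the identity for recursive residuals [12]. In particular, $z_{0,n}\in L^2(0,1)$.

Now take $f=t^\lambda$ with $\operatorname{Re}\lambda>-\frac12$. By (2), $E_{0,n}=B_n(\lambda)t^\lambda$, where $B_n$ is rational, tends to $1$ at infinity, and has at most simple poles at $-1,\dots,-n$. It vanishes at $0,\dots,n-1$, because polynomials of degree below $n$ are reproduced. Therefore

$$B_n(\lambda)=\prod_{k<n}\frac{\lambda-k}{\lambda+k+1},$$

a product familiar from Müntz transforms [13].

System (1) gives $E_{j,n}=E_{j-1,n}'+G_{j,n}t^{-j}E_{0,n}$, and this also holds for $j>n$. Thus $E_{m,n}=A_{m,n}(\lambda)B_n(\lambda)t^{\lambda-m}$, where

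$$A_{0,n}=1,\qquad A_{j,n}=(\lambda-j+1)A_{j-1,n}+G_{j,n}.\tag{4}$$

Fix $\sigma>m$ and put

$$f_g(t)=t^{\sigma-1/2}g(\log t),\qquad M_n(\xi)=(A_{m,n}B_n)(\sigma-\tfrac12+i\xi).$$

Call $g$ a *test function* if $\hat g\in C_c^\infty(\mathbb R)$. For such $g$, Fourier inversion and Fubini's theorem give

$$E_{m,n}[f_g](e^y)=\frac{e^{(\sigma-m-1/2)y}}{2\pi}\int e^{iy\xi}M_n(\xi)\hat g(\xi)\,d\xi.\tag{5}$$

For $\xi\ge1$, set $a_k=k+\frac12$ and

$$w_n=1+\frac{n^2}{\xi^2},\qquad \phi_n=2\sum_{k<n}\arctan\frac{a_k}\xi,\qquad D_n=-\phi_n'=\sum_{k<n}\frac{2a_k}{\xi^2+a_k^2}.$$

The function $a\mapsto2a/(\xi^2+a^2)$ has variation $2/\xi$ on $(0,\infty)$. Comparing the sum with an integral gives

$$D_n=\log w_n+O(1/\xi).\tag{6}$$

**Lemma 1.** *For $\xi\ge1$ we have $M_n=\mu_ne^{i\phi_n}$, where*

$$|\mu_n|+\xi|\mu_n'|\lesssim\xi^{2m}w_n^{m-\sigma},\tag{7}$$

$$\mu_n=\frac{n^{2m}}{m!}\,w_n^{-\sigma}\big(1+O(1/\xi)\big)\qquad\text{if }n\ge\xi/2.\tag{8}$$

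*Also $M_n(-\xi)=\overline{M_n(\xi)}$, and $|M_n(\xi)|\lesssim(1+n^2)^{m-\sigma}$ for $|\xi|\le1$.*

*Proof.* In the variable $\zeta=\lambda+\frac12$ we have $B_n=\prod(\zeta-a_k)/(\zeta+a_k)$. At $\zeta=i\xi$ this equals $e^{i\phi_n}$. Its logarithmic derivative $S$ satisfies $S(i\xi)=-D_n$ and, for real $u$,

$$|S'(u+i\xi)|\le\sum_{a\in\mathbb Z+1/2}\frac1{(u-a)^2+\xi^2}\lesssim\frac1\xi.$$

Hence $B_n(\sigma-\frac12+i\xi)=e^{i\phi_n+\ell}$, where

$$\ell(\xi)=\int_0^\sigma S(u+i\xi)\,du=-\sigma\log w_n+O(1/\xi),\qquad\ell'(\xi)=O(1/\xi).$$

Since $0\le G_{j,n}\le n^{2j}$, induction in (4) gives

$$|A_{j,n}|+\xi|\partial_\xi A_{j,n}|\lesssim(\xi+n^2)^j\le\xi^{2j}w_n^j.$$

This proves (7). For $m\ge1$ and $n\ge\xi/2$, (4) also gives $A_{m,n}=n^{2m}/m!+O(\xi n^{2m-2})$. Together with $A_{0,n}=1$, this proves (8).

For $|\xi|\le1$, use $|A_{m,n}|\lesssim(1+n^2)^m$ and the fact that the modulus of each factor of $B_n$ increases with $|\xi|$. The symmetry holds because $A_{m,n}B_n$ has real coefficients. ∎

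Since $\sigma>m$, dominated convergence in (5) shows that $E_{m,n}[f_g](t)\to0$ for every test function $g$ and every $t>0$. For $f=f_g$ or $f=\operatorname{Re}f_g$ it follows that $|f^{(m)}|\le Zf$, and so

$$|E_{m,n}[f]|\le2Zf.\tag{9}$$

### A.2 The oscillatory integral

We use van der Corput's lemma [14, Ch. VIII] in the following form. On an interval, let $V=\sup|a|+\int|a'|$. If $\Phi'$ is monotone and $|\Phi'|\ge\Lambda$, then $|\int e^{i\Phi}a|\lesssim V/\Lambda$. If $|\Phi''|\ge\Lambda$, then $|\int e^{i\Phi}a|\lesssim V/\sqrt\Lambda$.

**Lemma 2.** *Let $\frac14\le\theta<\frac12$, $s=2m+\theta$ and $\sigma=m+\frac12-\theta$. For $0<|y|\le Y$, uniformly in $n,l\ge0$ and $L>0$,*

$$\left|\int_{-L}^Le^{iy\xi}M_n(\xi)\overline{M_l(\xi)}\,(1+\xi^2)^{-s}\,d\xi\right|\le C_Y|y|^{2\theta-1}.$$

*Proof.* Put $\xi_0=\max(1,1/|y|)$. By Lemma 1, the range $|\xi|\le\xi_0$ contributes $O(\xi_0^{1-2\theta})$, which is acceptable. By symmetry it remains to treat $\xi_0\le\xi\le L$ with $n\ge l$. There the integrand is $e^{i\Phi}a$, with

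$$\Phi'=y-D,\qquad D=D_n-D_l,\qquad|a|+\xi|a'|\lesssim\xi^{-2\theta}(w_nw_l)^{\theta-1/2}.$$

The function $D$ is nonnegative and nonincreasing. Let $J$ be the subinterval on which $|y|/2\le D\le2|y|$. On each of the at most two remaining intervals, $|\Phi'|\ge|y|/2$. Their contribution is $\lesssim|y|^{-1}\xi_0^{-2\theta}\le|y|^{2\theta-1}$.

On $J$ we have $D\le2Y$, so (6) gives $w_n\lesssim w_l$. Consequently, on $J$,

$$|a|+\xi|a'|\lesssim\xi^{-2\theta}w_n^{2\theta-1},\qquad
\Phi''=\sum_{l\le k<n}\frac{4a_k\xi}{(\xi^2+a_k^2)^2}\ge\frac{2\xi D}{\xi^2+n^2}\ge\frac{\xi|y|}{\xi^2+n^2}.\tag{10}$$

*The part of $J$ with $\xi\ge n$.* Here $\xi^2D$ lies between $(n^2-l^2)/2$ and $n^2-l^2$. This part is therefore contained in some $[R,3R]$ with $R\ge\xi_0$. Since $\theta\ge\frac14$, the second-derivative bound gives

$$R^{-2\theta}(R/|y|)^{1/2}=(R|y|)^{1/2-2\theta}|y|^{2\theta-1}\le|y|^{2\theta-1}.$$

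*The part $J'$ of $J$ with $\xi\le n$.* Put $\beta=|y|/n^2$, so that $\Phi''\ge\beta\xi/2$. Let $\xi_*$ minimize $|\Phi'|$ on $J'$. Because $\Phi'$ is monotone,

$$|\Phi'(\xi)|\ge|\Phi'(\xi)-\Phi'(\xi_*)|\ge\beta|\xi^2-\xi_*^2|/4.$$

Split $J'$ into its intersections with dyadic intervals $[R,2R]$, and write $v=\beta R^3$. By (10), the quantity $V$ for one piece satisfies

$$RV\lesssim R^{3-6\theta}n^{4\theta-2}=|y|^{2\theta-1}v^{1-2\theta}.$$

There are $O(1)$ pieces with $\xi_*\in[R/2,4R]$. By the trivial and second-derivative bounds, each contributes

$$\lesssim|y|^{2\theta-1}v^{1-2\theta}\min(1,v^{-1/2})\le|y|^{2\theta-1}.$$

On every other piece $|\Phi'|\gtrsim\beta R^2$, so its contribution is

$$\lesssim|y|^{2\theta-1}v^{1-2\theta}\min(1,v^{-1}).$$

Since $0<1-2\theta<1$, these bounds sum over dyadic $R$ to $O(|y|^{2\theta-1})$. ∎

### A.3 Passing to logarithmic time

**Lemma 3.** *Let $s=2m+\theta$ with $0<\theta<\frac12$, and let $0<T<1$. Suppose that $f\in H^s(0,1)$ and $d=1$, or that $f\in\mathcal L^s$ and $d=2$. If $\sigma\le s/d$, then $f=q+f_g$ on $(0,T)$ for some polynomial $q$ and some $g\in H^s(\mathbb R)$.*

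*Proof.* For $d=1$, extend $f$ to $F\in H^s(\mathbb R)$.

For $d=2$, recall that the functions $\sqrt{2k+1}P_k(X_3)$ are orthonormal Laplace eigenfunctions on the sphere $S^2$ with normalized area, with eigenvalues $k(k+1)$. Thus $f((1+X_3)/2)\in H^s(S^2)$. Use the chart $x\mapsto(2\sqrt{1-|x|^2}\,x,\ 2|x|^2-1)$ and a radial cutoff. This gives a radial $F\in H^s(\mathbb R^2)$ with $F(x)=f(|x|^2)$ for $|x|^2<T$.

Let $Q$ be the Taylor polynomial of $F$ at $0$ of degree $2m-1$, with $Q=0$ if $m=0$. It exists by Sobolev embedding. For $d=2$ it is radial, and hence a polynomial in $|x|^2$. We claim that

$$|x|^{-s}(F-Q)\in L^2(\mathbb R^d).$$

For $m=0$ this is Hardy's inequality $\||x|^{-\theta}F\|_2\lesssim\|F\|_{H^\theta}$, valid for $0\le\theta<d/2$. For $m\ge1$ and smooth $F$, Taylor's formula gives

$$|F-Q|(x)\lesssim|x|^{2m}\int_0^1|\nabla^{2m}F(ux)|\,du.$$

By Minkowski's and Hardy's inequalities, the required norm is $\lesssim\|F\|_{H^s}\int_0^1u^{\theta-d/2}du$, and the integral is finite. The general case follows by density.

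Let $U=\chi(F-Q)$, where $\chi$ is a smooth radial cutoff equal to $1$ on the unit ball. Define $g(y)$ as $e^{(1/2-\sigma)y}$ times the value of $U$ at $|x|=e^{y/d}$, taking $x>0$ if $d=1$. Then $f-f_g$ is a polynomial on $(0,T)$, and $g$ vanishes for large $y$.

Let $\Omega_j=\{e^j<|x|^d<e^{j+2}\}$, again with $x>0$ if $d=1$. Rescaling $\Omega_j$ to $\Omega_0$ gives

$$\|g\|^2_{H^s(j,j+2)}\lesssim e^{2(s/d-\sigma)j}\left(\int_{\Omega_j}\frac{|U|^2}{|x|^{2s}}\,dx+\iint_{\Omega_j^2}\frac{|\nabla^{2m}U(x)-\nabla^{2m}U(x')|^2}{|x-x'|^{d+2\theta}}\,dx\,dx'\right).$$

Only integers $j\le C$ matter, and for these the prefactor is bounded. The sets $\Omega_j$ have bounded overlap, so summing over $j$ gives $g\in H^s(\mathbb R)$. ∎

### A.4 Parts (a) and the upper bounds in (c)

The spaces are nested, so we may assume $s=2m+\theta$ with $\theta<\frac12$. Take $\sigma=m+\frac12-\theta$. The condition $\sigma\le s/d$ holds for $d=1$ when $\theta\ge\frac14$, and for $d=2$ exactly when $\theta\ge\frac13$.

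The differentiator is causal and is exact on a polynomial once $n$ exceeds its degree. By Lemma 3, it is therefore enough to treat $f_g$ with $g\in H^s(\mathbb R)$.

Let $\nu$ be a finite positive measure with compact support in $(-\infty,0)$ and with

$$\mathcal E(\nu)=\iint|y-y'|^{2\theta-1}\,d\nu(y)\,d\nu(y')<\infty.$$

Let $g$ be a test function with spectrum in $[-L,L]$. Choose a Borel function $n(y)\le N$ attaining $\max_{n\le N}|E_{m,n}(e^y)|$, and a unimodular $\eta(y)$ cancelling the phase of that term. By (5) and the Cauchy–Schwarz inequality in $\xi$,

$$\left(\int\max_{n\le N}|E_{m,n}(e^y)|\,d\nu\right)^2\lesssim\|g\|_{H^s}^2\int_{-L}^L\left|\int\eta(y)e^{iy\xi}M_{n(y)}(\xi)\,d\nu(y)\right|^2\frac{d\xi}{(1+\xi^2)^s}.$$

Expanding the square and applying Lemma 2 bounds the last integral by $C\mathcal E(\nu)$. Since $z_{m,n}=E_{m,0}-E_{m,n}$, we obtain

$$\int Zf_g(e^y)\,d\nu(y)\lesssim\mathcal E(\nu)^{1/2}\|g\|_{H^s}.\tag{11}$$

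This extends to all $g\in H^s$. Indeed, by (2), each $z_{m,n}[f_g]$ depends continuously on $g\in L^2$, locally uniformly in $t$. We can thus approximate $g$ for fixed $N$ and then let $N\to\infty$.

Let $g\in H^s$ and let $h$ be a test function. The estimates for $f_h$ converge everywhere to $f_h^{(m)}$, so

$$\limsup_{n,l\to\infty}|z_{m,n}[f_g]-z_{m,l}[f_g]|\le2Zf_{g-h},\qquad
\limsup_{n\to\infty}|E_{m,n}[f_g]|\le Zf_{g-h}+|f_{g-h}^{(m)}|.$$

Let $h\to g$ in $H^s$. The second inequality and (11), applied to Lebesgue measure on compact intervals, prove (a).

The first inequality shows that the Borel set $\log\mathcal D_m(f_g)$ is null for every such $\nu$. By Frostman's lemma, any Borel set of dimension greater than $1-2\theta$ carries a nonzero compactly supported measure with $\mathcal E(\nu)<\infty$. This proves the upper bound in (c).

### A.5 Parts (b)

**Lemma 4.** *Let $X$ be $H^s(0,1)$ or $\mathcal L^s$, real or complex, and let $K\subset(0,1]$ be compact. If $\inf_KZf/\|f\|_X$ is unbounded, then $Zf=\infty$ on $K$ for all $f$ in a dense $G_\delta$ subset of $X$.*

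*Proof.* Each $z_{m,n}$ is jointly continuous in $(f,t)$. By compactness, the set $\{f:Zf>\Lambda\text{ on }K\}$ is open. It is also dense: polynomials $q$ are dense in $X$, each $Zq$ is bounded on $K$, and $Z(q+f)\ge Zf-Zq$. Intersect these sets over $\Lambda\in\mathbb N$ and apply Baire's theorem. ∎

Fix $y_0\le-\frac12$ and a smooth $\psi\ge0$ supported in $[0,1]$ with integral $1$. Let $R$ be a large perfect square, and let $N$ be an integer in $[R,R^{3/2}]$. Put $\epsilon=1/100$ and

$$W=\epsilon NR^{-1/2}\le\epsilon R,\qquad\hat g(\xi)=\frac{2\pi}W\,\psi\Big(\frac{\xi-R}W\Big)e^{-iy_0\xi-i\phi_N(\xi)}.$$

**Lemma 5.** *The signal $f=\operatorname{Re}f_g$ satisfies $Zf(e^y)\gtrsim N^{2m}(R/N)^{2\sigma}$ for every $y\in[y_0,y_0+\frac12]$.*

*Proof.* The phase in (5) is $\Phi_n(\xi)=(y-y_0)\xi+\phi_n-\phi_N$. We choose $n$ so that this phase is nearly constant and close to a multiple of $\pi$.

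The number $\Phi_n'(R)$ is nonnegative at $n=N$. It is negative at $n=2N$, because (6) gives

$$(D_{2N}-D_N)(R)\ge\log\tfrac52-O(1/R)>\tfrac12.$$

It changes by at most $2/N$ at each step. Hence $|\Phi_{n_1}'(R)|\le2/N$ for some $n_1\in[N,2N]$.

For $N\le n<3N$, passing from $n$ to $n+1$ decreases $\Phi_n(R)$, modulo $\pi$, by

$$2\arctan(R/a_n)\in\Big[\frac{\pi R}{6N},\frac\pi2\Big].$$

So within $7N/R$ steps from $n_1$ we reach an $n\le3N$ with

$$\operatorname{dist}(\Phi_n(R),\pi\mathbb Z)\le\pi/4,\qquad|\Phi_n'(R)|\le16/R.$$

On $[R,2R]$ we have $0\le\Phi_n''\le16R/N^2$. On the support of $\hat g$, therefore, $\Phi_n$ stays within $\pi/4+16\epsilon+8\epsilon^2<\pi/3$ of one multiple of $\pi$.

By (8), $\mu_n$ is $1+O(1/R)$ times a positive quantity comparable to $N^{2m}(R/N)^{2\sigma}$. The real part of (5) is thus at least a constant times this size in absolute value. Now apply (9). ∎

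*Sobolev spaces.* Take $\sigma=2m+1$. Direct differentiation gives $\|f_g\|_{H^k(0,1)}\lesssim\|g\|_{H^k}$ for $k=0$ and $k=2m+1$. By interpolation,

$$\|f_g\|_{H^s(0,1)}\lesssim\|g\|_{H^s(\mathbb R)},\qquad0\le s\le2m+1.\tag{12}$$

With $N=R$ we get $\|f\|_{H^s}\lesssim R^{s-1/4}$, while Lemma 5 gives $Zf\gtrsim R^{2m}$. The ratio is unbounded if $s<2m+\frac14$.

*Legendre spaces.* Given $s<2m+\frac13$, choose $\sigma$ with $\max(s,2m)<2\sigma<2m+\frac13$, and take $N=R^{3/2}$. By (3), Plancherel's theorem and Lemma 1 for $m=0$, the Legendre coefficients of $f_g$ satisfy

$$\sum_{k\ge n}|c_k|^2\le\int_0^\infty t^{-2\sigma}|E_{0,n}|^2\,dt\lesssim\int w_n^{-2\sigma}|\hat g|^2\,d\xi\lesssim(n+1)^{-4\sigma}R^{4\sigma-1}.$$

Since $s<2\sigma$, dyadic summation gives $\|f\|_{\mathcal L^s}\lesssim R^{2\sigma-1/2}$. Lemma 5 gives $Zf\gtrsim R^{3m-\sigma}$. The ratio is $\gtrsim R^{3m+1/2-3\sigma}$, which is unbounded.

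In both cases, apply Lemma 4 to countably many intervals $[e^{y_0},e^{y_0+1/2}]$ covering $(0,1]$. This proves (b).

### A.6 The lower bounds in (c)

Let $s=2m+\theta$ and $\sigma=2m+1$. Let $K\subset[-2,-1]$ be a self-similar Cantor set of dimension $\delta<1-2\theta$. For a large integer $R$, take a maximal $1/R$-separated set $\{y_l\}\subset K$. It has $O(R^\delta)$ points.

Choose a Schwartz function $\varphi\ge0$ with $\varphi\ge1$ on $[-1,1]$ and with spectrum in $[-\frac12,\frac12]$. Put

$$h(y)=e^{iRy}\sum_l\varphi(R(y-y_l)).$$

Then $|h|\ge1$ on $K$ and $\|h\|_2^2\le\|h\|_\infty\|h\|_1\lesssim R^{\delta-1}$. The spectrum of $h$ lies in $[R/2,3R/2]$, where $|M_R|$ is comparable to $R^{2m}$ by (8).

Define $\hat g=\hat h/M_R$. By (5) and (9), $Zf_g\gtrsim1$ on $e^K$. By (12),

$$\|f_g\|_{H^s(0,1)}\lesssim R^{\theta+(\delta-1)/2}\to0.$$

Apply Lemma 4 to a sequence of such sets with $\delta\uparrow1-2\theta$. We obtain a complex $f\in H^s(0,1)$ with $\dim_H\mathcal D_m(f)\ge1-2\theta$. Its real or imaginary part has the same property.

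The same signal serves for Theorem 2, because $H^s(0,1)\subset\mathcal L^s$. For even integers $s$ this inclusion follows by applying powers of the Legendre operator $-\partial_t\,t(1-t)\partial_t$, and for other $s$ by interpolation. Theorems 1 and 2 are proved. ∎

### A.7 Proof of Theorem 3

We use four published facts about Bessel functions of order $\nu\ge\frac12$.

1. $|J_\nu(x)|\le x^{-1/3}$ for $x>0$ [15].
2. $J_\nu(x)\sim c\,x^{-1/3}$, with $c>0$, as $x\to\infty$ with $\nu-x$ bounded [16, §8.42].
3. $J_\nu(x)^2\le\frac2\pi(x^2-\nu^2)^{-1/2}$ for $x>\nu$ [16, §13.74].
4. For each $\rho<1$ there is $c_\rho>0$ such that $|J_\nu(x)|\le e^{-c_\rho\nu}$ for $0<x\le\rho\nu$ [17, (10.14.5)].

Fix $t>0$ and write $j_k(x)=\sqrt{\pi/(2x)}\,J_{k+1/2}(x)$. For the signal $e^{i\omega\tau}$, put $x=\omega t/2$. The plane-wave expansion gives

$$u_k(t)=e^{ix}(2k+1)i^kj_k(x).\tag{13}$$

*Convergence.* Since $(2k+1)j_k=x(j_{k-1}+j_{k+1})$, the tail of the series telescopes, as in [7, (1.7)]:

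$$E_{0,n}(t)=e^{ix}i^nx\,\big(j_{n-1}(x)+i\,j_n(x)\big),\qquad n\ge1.$$

By fact 1, $\sup_n|E_{0,n}(t)|\lesssim x^{1/6}$ for $x\ge1$.

We have $u_k=E_{0,k}-E_{0,k+1}$, and the weights $\gamma_{m,k}\lesssim(k+1)^{2m}$ are nondecreasing in $k$. Summation by parts therefore bounds the partial sums in (2) over $k<3x$ by $Cx^{2m+1/6}$. For $k\ge3x$ we have $|j_k(x)|\le x^k/(2k+1)!!\le2^{-k}$. Consequently

$$Z[e^{i\omega\,\cdot}](t)\lesssim t^{-m}x^{2m+1/6},\qquad x\ge1.$$

The estimates for a single harmonic converge to its $m$-th derivative, because the coefficients (13) decay superexponentially. If $\alpha>2m+\frac16$, dominated convergence over the harmonics proves the first assertion.

*Divergence.* Put $x_r=b^rt/2$. By (2) and (13),

$$z_{m,k+1}(t)-z_{m,k}(t)=\frac{(2k+1)\gamma_{m,k}}{t^m}\sum_{r\ge0}b^{-\alpha r}j_k(x_r)\cos(x_r+k\pi/2).\tag{14}$$

For a large integer $p$, choose $k\in\{\lfloor x_p\rfloor,\lfloor x_p\rfloor+1\}$ so that $|\cos(x_p+k\pi/2)|\ge2^{-1/2}$.

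By fact 2, the term $r=p$ of the sum has modulus $\gtrsim k^{-\alpha-5/6}$. By fact 3, the terms $r>p$ total $O(\sum_{r>p}b^{-\alpha r}/x_r)=O(k^{-\alpha-1})$. By fact 4 with $\rho=b^{-1/2}$, the terms $r<p$ total an amount exponentially small in $k$.

The increment (14) therefore has modulus $\gtrsim k^{2m+1/6-\alpha}$ for infinitely many $k$. If $\alpha\le2m+\frac16$, the increments do not tend to zero, and $z_{m,n}(t)$ diverges. ∎
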